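# AN EXACT THRESHOLD FOR LOCAL CONVERGENCE OF SEMISMOOTH SQP WITH NONUNIQUE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The full-step semismooth SQP method converges locally superlinearly under the linear independence constraint qualification and strong second-order sufficiency. We determine when local convergence survives under the Mangasarian–Fromovitz constraint qualification. Suppose that the generalized Hessians of the Lagrangian at the solution, taken over all multipliers, are positive definite on the span of the critical cone and differ there by a factor of at most $\kappa$. The method is locally convergent on every such problem if and only if $\kappa<\kappa_*=15.74\ldots$, an explicit algebraic number. For $\kappa\ge3/2$, the error near the solution obeys a geometric bound with any ratio exceeding
$$\rho(\kappa)=\sqrt{\kappa-1}\left(\kappa-\tfrac12-\sqrt{\kappa^2-\tfrac32\kappa+\tfrac14}\right).$$
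For every $\kappa\ge10$, the ratio $\rho(\kappa)$ is attained by a convex problem with four variables and three constraints. After an arbitrarily small increase of $\kappa$, it is attained from an open set of starting points. Two constraints suffice to attain it asymptotically as $\kappa\to\infty$, and to rule out superlinear convergence for every $\kappa>1$. The examples have strongly semismooth first derivatives; we do not claim sharpness for twice continuously differentiable data.

**Key words:** SQP, semismoothness, generalized Hessian, Mangasarian–Fromovitz constraint qualification, nonunique multipliers, worst-case rate.

**AMS subject classifications.** 90C30, 90C55, 65K05.

## 1 Introduction

The subject of this paper is the local behavior of sequential quadratic programming (SQP) for the problem
$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0. \tag{1.1}$$
Throughout, $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable near a stationary point $\bar x$, and their derivatives are semismooth at $\bar x$. We write $c=(h,g)$, $y=(\lambda,\mu)$, and
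$$L(x,y)=f(x)+\langle y,c(x)\rangle,\qquad G(x,y)=\frac{\partial L}{\partial x}(x,y).$$
The set of Lagrange multipliers at $\bar x$ is denoted by $\mathcal M$.

Given $(x^k,y^k)$, the *semismooth SQP method* selects a matrix $H_k$ in the Clarke generalized Jacobian $\partial_xG(x^k,y^k)$. It then takes as $(x^{k+1},y^{k+1})$ a stationary point and an associated multiplier of
$$\begin{array}{ll}\text{minimize}&\langle f'(x^k),x-x^k\rangle+\frac12\langle H_k(x-x^k),x-x^k\rangle\\ \text{subject to}&h(x^k)+h'(x^k)(x-x^k)=0,\quad g(x^k)+g'(x^k)(x-x^k)\le0.\end{array}\tag{1.2}$$

Izmailov, Kurennoy and Solodov [12, Theorem 4.1] derived local superlinear convergence of this method from their semismooth Josephy–Newton theory; earlier results are in [15, 11]. They assume the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). For smooth data, uniqueness of the multiplier and ordinary second-order sufficiency are enough [2]. On the other hand, the primal rate results in [7] and [12, Theorems 4.2 and 4.3] use no constraint qualification, but take convergence of the primal-dual sequence as a hypothesis. It is thus natural to ask whether LICQ in [12, Theorem 4.1] can be replaced by the Mangasarian–Fromovitz constraint qualification (MFCQ), with SSOSC imposed at every multiplier.

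Wright [17] observed that under MFCQ the dual iterate can jump across $\mathcal M$, so that an SQP step need not be superlinear. Examples of dual behavior on degenerate problems are studied in [13]. Fast convergence can be restored by stabilizing the subproblem [17, 10, 8, 19], by recomputing the multiplier [9], or by restricting the working set [18]. Linear convergence under MFCQ and quadratic growth is known for a variant with a line search [1]. All these results change the algorithm. We are not aware of a published worst-case rate for the iteration (1.2) itself under MFCQ.

We express this rate through a number $\kappa$ that bounds the ratios between the generalized Hessians at $\bar x$ (Definition 2.1). For $\kappa\ge3/2$, let $\tau$ be the smaller root of
$$\tau^2-(2\kappa-1)\tau+\frac\kappa2=0, \tag{1.3}$$
and put
$$\rho(\kappa)=\tau\sqrt{\kappa-1}. \tag{1.4}$$
This function is increasing, is asymptotic to $\sqrt\kappa/4$, and equals $1$ at $\kappa_*=15.74\ldots$ (Lemma A.1). We show that $\rho(\kappa)$ bounds the local rate for all $\kappa\ge3/2$, and that the bound is attained for all $\kappa\ge10$. It follows that $\kappa_*$ is the exact threshold for guaranteed local convergence.

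Section 2 defines the relative condition number and gives basic estimates for the subproblems. The upper bound is proved in Section 3, and the examples are constructed in Section 4. Section 5 lists what remains open. Two elementary lemmas are placed in the Appendix.

We close this section with notation. A mapping $\Phi$ is *semismooth* at $u$ if it is Lipschitz-continuous near $u$, is directionally differentiable at $u$, and satisfies $\Phi(u+v)-\Phi(u)-\Lambda v=o(\|v\|)$ uniformly over $\Lambda\in\partial\Phi(u+v)$. It is *strongly semismooth* if the remainder is $O(\|v\|^2)$. Let $A$ be the set of inequality constraints active at $\bar x$. MFCQ means that $h'(\bar x)$ has rank $l$ and some $\xi\in\ker h'(\bar x)$ satisfies $g'_A(\bar x)\xi<0$. It implies that $\mathcal M$ is compact. The critical cone is
$$C=\{\xi\mid h'(\bar x)\xi=0,\ g'_A(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0\}.$$
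Norms are Euclidean, $B(u,\delta)$ is the closed ball, and $\preceq$ is the semidefinite order.

## 2 The relative condition number

Consider the set of symmetric matrices
$$\mathcal H=\bigcup_{y\in\mathcal M}\partial_xG(\bar x,y).$$

**Definition 2.1** Problem (1.1) is *admissible* at $\bar x$ if MFCQ holds at $\bar x$ and every $H\in\mathcal H$ is positive definite on $\operatorname{span}C$. Its *relative condition number* is then the smallest $\kappa\ge1$ such that
$$\langle Wz,z\rangle\le\kappa\langle Hz,z\rangle\quad\forall\,H,W\in\mathcal H,\ \forall\,z\in\operatorname{span}C. \tag{2.1}$$

SSOSC in the form [12, (2.11)] requires positive definiteness on a subspace containing $C$. Hence MFCQ, together with SSOSC at every multiplier, implies admissibility. The relative condition number is invariant under affine changes of variables.

We use the following consequence of [12, Lemmas A.2 and A.3] and of the upper semicontinuity of the generalized Jacobian. Let $(x^j,y^j)\to(\bar x,\bar y)$ and $H_j\in\partial_xG(x^j,y^j)$. Then $\{H_j\}$ is bounded, its accumulation points belong to $\partial_xG(\bar x,\bar y)$, and
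$$G(x^j,y^j)-G(\bar x,y^j)=H_j(x^j-\bar x)+o(\|x^j-\bar x\|). \tag{2.2}$$
In particular, $\mathcal H$ is compact, so the relative condition number of an admissible problem is finite.

In this section and the next, the problem is admissible and we translate $\bar x$ to $0$. A *step* is a tuple $(x,y,H,x^+,y^+)$ in which $H\in\partial_xG(x,y)$ and $(x^+,y^+)$ is a stationary point of the corresponding subproblem (1.2), with a multiplier. A sequence of steps is *local* if $x\to0$, $x^+\to0$ and $\operatorname{dist}(y,\mathcal M)\to0$. Its members need not be consecutive iterations, and we suppress their index.

Along a local sequence, the constraints inactive at $0$ eventually have negative linearizations. Their multipliers vanish in $y^+$, as they do in every element of $\mathcal M$. We therefore omit these components from the formulas below, so that $c(0)=0$.

The first estimate in the next proposition is of the upper-Lipschitz type familiar from [16, 18].

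**Proposition 2.1** *Along every local sequence of steps,*
$$\|x^+\|+\operatorname{dist}(y^+,\mathcal M)=O(\|x\|),\qquad\operatorname{dist}(x^+,C)=O(\|x\|^2), \tag{2.3}$$
$$\langle G(0,y^+),x^+\rangle=O(\|x\|^3). \tag{2.4}$$

**Proof.** It suffices to obtain the estimates along some subsequence of any given subsequence, so we pass to subsequences freely. Let $y\to\bar y\in\mathcal M$ and $H\to\bar H\in\mathcal H$. Put $\sigma=\|x\|+\|x^+\|$ and $d=c(x)+c'(x)(x^+-x)$. Since $c'$ is Lipschitz-continuous,
$$d=c'(x)x^++O(\|x\|^2)=c'(0)x^++O(\|x\|\sigma). \tag{2.5}$$
The optimality conditions of the subproblem give
$$G(x,y^+)+H(x^+-x)=0,\qquad\langle y^+,d\rangle=0,\qquad\langle y^+-\bar y,d\rangle\ge0. \tag{2.6}$$

The multipliers $y^+$ are bounded. Otherwise, dividing the first equality by $\|y^+\|$ would yield a nonzero $(\lambda,\mu)\in\ker c'(0)^{\mathrm T}$ with $\mu\ge0$, contrary to MFCQ. Thus $G(0,y^+)=O(\sigma)$.

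We may assume that $y^+$ converges and that the support $I$ of $\mu^+$ is constant. The polyhedron $\{(\lambda,\mu)\in\mathcal M\mid\mu_i=0,\ i\notin I\}$ contains the limit of $y^+$, so it is nonempty. By Hoffman's error bound [6, Lemma 3.2.3], it contains points $\hat y$ with $y^+-\hat y=O(\sigma)$. Complementarity gives $\langle\hat y,d\rangle=0$, whence
$$\langle f'(0),x^+\rangle=-\langle\hat y,c'(0)x^+\rangle=O(\|x\|\sigma).$$
Combining this with (2.5) and feasibility in the subproblem, and applying Hoffman's bound to $C$, we obtain $\operatorname{dist}(x^+,C)=O(\|x\|\sigma)$.

Since $(c'(x)-c'(0))^{\mathrm T}(y-\bar y)=o(\|x\|)$, relation (2.2) gives $G(x,\bar y)=Hx+o(\|x\|)$. Subtracting this from the first equality in (2.6), we get
$$c'(x)^{\mathrm T}(y^+-\bar y)=-Hx^++o(\|x\|). \tag{2.7}$$
Now (2.5), (2.7) and the inequality in (2.6) imply $\langle Hx^+,x^+\rangle\le O(\|x\|\sigma)$. If $\|x\|/\|x^+\|\to0$ along a subsequence, then any accumulation point $\xi$ of $x^+/\|x^+\|$ belongs to $C$ and satisfies $\langle\bar H\xi,\xi\rangle\le0$. This is impossible, so $\sigma=O(\|x\|)$, and (2.3) follows. Finally,
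$$\langle G(0,y^+),x^+\rangle=\langle y^+-\hat y,c'(0)x^+\rangle=\langle y^+-\hat y,d\rangle+O(\|x\|^3)=O(\|x\|^3).\qquad\blacksquare$$

**Proposition 2.2** *Let $\delta>0$. For every $(x,y)$ close enough to $\{0\}\times\mathcal M$ and every $H\in\partial_xG(x,y)$, the subproblem has a stationary point in $B(0,\delta)$.*

**Proof.** The function $\langle f'(0),\cdot\rangle$ is nonnegative on $T=\{\xi\mid h'(0)\xi=0,\ g_A'(0)\xi\le0\}$. After decreasing $\delta$, we have
$$\langle f'(0),\xi\rangle+\tfrac12\langle\bar H\xi,\xi\rangle>0\quad\forall\,\bar H\in\mathcal H,\ \forall\,\xi\in T\text{ with }0<\|\xi\|\le\delta. \tag{2.8}$$
Indeed, normalizing a sequence of violating vectors tending to $0$ would give a unit vector in $C$ on which the quadratic form of some $\bar H\in\mathcal H$ is nonpositive.

By MFCQ, the subproblem has feasible points tending to $0$ as $x\to0$. Minimize its objective over the feasible points in $B(0,\delta)$. If the minimizer had norm $\delta$ along a sequence with $x\to0$ and $\operatorname{dist}(y,\mathcal M)\to0$, passing to the limit would contradict (2.8). The minimizer is therefore a local solution of the subproblem. It is stationary because the constraints are linear. ∎

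## 3 Local convergence of semismooth SQP

Since the multipliers need not converge, we measure the primal error by a quantity that depends on the current multiplier:
$$V(x,y)=\langle G(x,y)-G(0,y),x\rangle.$$

**Proposition 3.1** *Let* (2.1) *hold with $\kappa\ge3/2$. Along every local sequence of steps with $x\ne0$ and $\operatorname{dist}(x,C)=o(\|x\|)$,*
$$\limsup\frac{V(x^+,y^+)}{V(x,y)}\le\rho(\kappa)^2.$$

**Proof.** Put $t=\|x\|$. By Proposition 2.1, we may assume that
$$x/t\to\xi\in C,\qquad x^+/t\to\eta\in C,\qquad G(0,y^+)/t\to\nu,$$
and that $y\to\bar y\in\mathcal M$, $y^+\to\bar y^+\in\mathcal M$, $H\to\bar H\in\mathcal H$. Set
$$a=\langle\bar H\xi,\xi\rangle>0,\qquad b=\langle\bar H\xi,\eta\rangle,\qquad w=\langle\bar H\eta,\eta\rangle.$$
Let $D(v)$ be the directional derivative of $G(\cdot,\bar y^+)$ at $0$ in the direction $v$. By Lipschitz-continuity of $f'$ and $c'$, we have $(G(tv',y^+)-G(0,y^+))/t\to D(v)$ whenever $v'\to v$. Together with (2.2), this gives
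$$V(x,y)/t^2\to a,\qquad V(x^+,y^+)/t^2\to\langle D(\eta),\eta\rangle.$$

Dividing the first equality in (2.6) by $t$, we obtain $D(\xi)=\bar H(\xi-\eta)-\nu$. Here $\langle\nu,\eta\rangle=0$ by (2.4). Also, $\langle\nu,\xi\rangle\le0$, because $\xi\in C$ and $\mu^+\ge0$ imply $\langle G(0,y^+),\xi\rangle\le0$. Hence
$$\langle D(\xi),\xi\rangle\ge a-b,\qquad\langle D(\xi),\eta\rangle=b-w. \tag{3.1}$$

We next use complementarity to second order. The identity $c(x)=\int_0^1c'(sx)x\,ds$, directional differentiability of $c'$, and dominated convergence yield $c(x)=\frac12(c'(0)+c'(x))x+o(t^2)$. Thus
$$d=c'(x)\left(x^+-\tfrac12x\right)+\tfrac12c'(0)x+o(t^2).$$
Insert this in the inequality in (2.6), and use (2.7) and the equality $c'(0)^{\mathrm T}(y^+-\bar y)=G(0,y^+)$. After division by $t^2$, the limit is $0\le b/2-w+\langle\nu,\xi\rangle/2$. Therefore,
$$w\le b/2. \tag{3.2}$$

It remains to compare $D(\eta)$ with $D(\xi)$. Let $z=\eta-\tau\xi\in\operatorname{span}C$. The mean-value theorem and upper semicontinuity for generalized Jacobians [4, Propositions 2.6.5 and 2.6.2], combined with (2.1), show that as $s\to0+$,
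$$L(s\eta,\bar y^+)\le L(s\tau\xi,\bar y^+)+s\langle G(s\tau\xi,\bar y^+),z\rangle+\frac{\kappa s^2}2\langle\bar Hz,z\rangle+o(s^2).$$
Since $G(0,\bar y^+)=0$, integration along a ray gives $L(sv,\bar y^+)=L(0,\bar y^+)+\frac{s^2}2\langle D(v),v\rangle+o(s^2)$ for every $v$. Consequently,
$$\begin{aligned}\langle D(\eta),\eta\rangle&\le-\tau^2\langle D(\xi),\xi\rangle+2\tau\langle D(\xi),\eta\rangle+\kappa\langle\bar Hz,z\rangle\\&\le-\tau^2(a-b)+2\tau(b-w)+\kappa(w-2\tau b+\tau^2a)\\&=\tau^2(\kappa-1)a-(\kappa-2\tau)(b/2-w),\end{aligned} \tag{3.3}$$
where the second line is by (3.1) and the third by (1.3). Since $\kappa>2\tau$, inequality (3.2) bounds the last expression by $\rho(\kappa)^2a$. ∎

We call the method *locally convergent* at $\bar x$ if there is $\delta>0$ with the following property. For every starting point close enough to $\{\bar x\}\times\mathcal M$ and every choice of the matrices $H_k$, each subproblem has a stationary point satisfying
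$$\|x^{k+1}-x^k\|\le\delta, \tag{3.4}$$
and every sequence generated under this restriction satisfies $x^k\to\bar x$ and $\operatorname{dist}(y^k,\mathcal M)\to0$. Neither a localization of the dual steps nor convergence of $\{y^k\}$ is required.

**Theorem 3.1** *Let problem* (1.1) *be admissible at $\bar x$, with relative condition number at most $\kappa$, where $\kappa\ge3/2$. Let $r>\rho(\kappa)$.*

*Then there exist $\bar\delta>0$ and $\Gamma>0$ such that the iterates of the semismooth SQP method satisfy*
$$\|x^k-\bar x\|+\operatorname{dist}(y^k,\mathcal M)\le\Gamma r^k\|x^0-\bar x\| \tag{3.5}$$
*whenever $k\ge1$, $\operatorname{dist}(y^0,\mathcal M)\le\bar\delta$ and $x^0,\ldots,x^k\in B(\bar x,\bar\delta)$. If $\kappa<\kappa_*$, the method is locally convergent at $\bar x$.*

**Proof.** Arguing by contradiction from (2.2) and Propositions 2.1 and 3.1, we find $\theta\in(0,1)$ and $\ell\ge1$ with the following properties. Call $x$ *nearly critical* if $\operatorname{dist}(x,C)\le\theta\|x\|$.

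- If $\|x\|\le\theta$ and $\operatorname{dist}(y,\mathcal M)\le\theta$, then $|V(x,y)|\le\ell^2\|x\|^2$. If $x$ is also nearly critical, then $V(x,y)\ge\theta^2\|x\|^2$.
- Every step from such a pair $(x,y)$ with $\|x^+\|\le\theta$ satisfies both estimates in (2.3) with the constant $\ell$. If $x$ is nearly critical, it also satisfies $V(x^+,y^+)\le r^2V(x,y)$.

Put $K=\ell^2/(r\theta)$ and
$$E(x,y)=\max\left\{\sqrt{\max\{V(x,y),0\}},\ K\operatorname{dist}(x,C)\right\}.$$
By the first property,
$$\theta\min\{1,K\}\|x\|\le E(x,y)\le\max\{\ell,K\}\|x\|. \tag{3.6}$$

We claim that $E(x^+,y^+)\le rE(x,y)$ for the steps above, provided $\|x\|$ is small enough. The second term in $E(x^+,y^+)$ is at most $K\ell\|x\|^2$, so it obeys this bound by (3.6). The first term obeys it when $x$ is nearly critical. Otherwise, the first term is at most
$$\ell\|x^+\|\le\ell^2\|x\|\le\frac{\ell^2}\theta\operatorname{dist}(x,C)\le rE(x,y).$$

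Choose $\bar\delta\le\theta/\ell$ small enough for the claim. Then (2.3) keeps the dual iterates within $\theta$ of $\mathcal M$, and $E(x^k,y^k)\le r^kE(x^0,y^0)$. Estimate (3.5) follows from (3.6) and $\operatorname{dist}(y^k,\mathcal M)\le\ell\|x^{k-1}\|$.

If $\kappa<\kappa_*$, take $r<1$ and $\delta=\bar\delta/2$. For $(x^k,y^k)$ close to $\{0\}\times\mathcal M$, Proposition 2.2 provides a stationary point satisfying (3.4), and every such point lies in $B(0,\bar\delta)$. Induction using (3.5) now gives local convergence. ∎

**Remark 3.1** Theorem 3.1 does not assume convexity, strict complementarity, or any rule for selecting the multiplier of the subproblem. For twice continuously differentiable data, it applies to classical SQP with the exact Hessian.

## 4 Worst-case problems

All our examples have the form
$$\text{minimize } t\quad\text{subject to }\varphi_j(\xi)-t\le0,\quad j=0,\ldots,m-1, \tag{4.1}$$
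in the variables $x=(\xi,t)\in\mathbb R^m\times\mathbb R$. Let $e_0,\ldots,e_{m-1}$ be the standard basis, and let $R$ be a signed cyclic shift: $Re_j=e_{j+1}$ for $j<m-1$, and $Re_{m-1}=\pm e_0$. We take $\varphi_j=\varphi\circ R^{-j}$. The function $\varphi$ will be strongly convex and infinitely differentiable away from $0$, with $\varphi(0)=0$ and $\varphi'(0)=0$. Its gradient will be Lipschitz-continuous and strongly semismooth at $0$.

Problem (4.1) is then convex and satisfies the Slater condition. Its solution is $\bar x=0$, the set $\mathcal M$ is the unit simplex, and $C=\mathbb R^m\times\{0\}$. SSOSC holds at every multiplier, so the problem is admissible. The restrictions to $C$ of the matrices in $\mathcal H$ are convex combinations of limits of $\varphi_j''(\xi)$ as $\xi\to0$.

Suppose that $\xi\ne0$ and that $W=\sum_j\mu_j\varphi_j''(\xi)$ is positive definite. The optimality conditions of the subproblem at $(\xi,t,\mu)$ are
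$$W(\xi-\xi^+)=\sum_j\mu_j^+\varphi_j'(\xi),\qquad t^+=\max_jd_j,\qquad d_j=\varphi_j(\xi)+\langle\varphi_j'(\xi),\xi^+-\xi\rangle, \tag{4.2}$$
where $\mu^+\in\mathcal M$ is supported on the maximizing indices. Eliminating $t^+$ leaves a strongly convex problem, so $(\xi^+,t^+)$ is unique.

We first find matrices that give equality in (3.3) and allow the same step to be repeated after a cyclic shift. Reading an extremal instance from the equality cases of a convergence proof is in the spirit of performance estimation [5].

**Proposition 4.1** *Let $\kappa\ge10$, $\rho=\rho(\kappa)$, $m=3$ and $Re_2=e_0$. There exist symmetric positive definite matrices $P$ and $H$ such that, with $P_j=R^jPR^{-j}$,*
$$He_0=Pe_0\ne P_1e_0,\qquad H(e_0-\rho e_1)=P_1e_0, \tag{4.3}$$
$$H\preceq P,\qquad P_j\preceq\kappa H,\quad j=0,1,2, \tag{4.4}$$
*and the numbers $\bar d_j=\langle P_je_0,\rho e_1-\frac12e_0\rangle$ satisfy*
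$$\bar d_0=\bar d_1>\bar d_2. \tag{4.5}$$

**Proof.** With $\tau$ from (1.3), set
$$u=\frac\tau\rho,\qquad\alpha=\frac{\tau(\kappa-1)}{\kappa-\tau-1/2},\qquad\beta=\frac\alpha{2\rho},\qquad\gamma=\frac{\kappa(1-\tau)\beta-\alpha}{\kappa-\tau}.$$
These numbers satisfy
$$0<u\le\tfrac13,\qquad\tfrac14<\alpha<\tau<0.27,\qquad0<\gamma<\beta<\tfrac16. \tag{4.6}$$
Indeed, $u=(\kappa-1)^{-1/2}$. The polynomial in (1.3) equals $0.3429-0.04\kappa<0$ at $0.27$, so $\tau<0.27$, and then $\alpha<\tau$. The inequality $\alpha>1/4$ is equivalent to $\kappa(4\tau-1)>3\tau-1/2$, which holds because the left side equals $2\tau^2+2\tau$. Next, $\beta=\alpha u/(2\tau)<1/6$. Finally, $\gamma>0$ because $\kappa(1-\tau)>2\rho$, and $\gamma<\beta$ because $\kappa(1-\tau)<\kappa-\tau$.

Define $P=P_0$ by the first formula below; the other two follow from it:
$$P=\begin{pmatrix}1&2\beta&\beta\\2\beta&1-\alpha&\gamma\\\beta&\gamma&1-\alpha\end{pmatrix},\quad P_1=\begin{pmatrix}1-\alpha&\beta&\gamma\\\beta&1&2\beta\\\gamma&2\beta&1-\alpha\end{pmatrix},\quad P_2=\begin{pmatrix}1-\alpha&\gamma&2\beta\\\gamma&1-\alpha&\beta\\2\beta&\beta&1\end{pmatrix}.$$
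Then $Pe_0\neq P_1e_0$, $\bar d_0=\bar d_1=\alpha-1/2$, and $\bar d_1-\bar d_2=\rho(\beta-\gamma)>0$. This proves (4.5).

Subtract from $P$ the positive semidefinite matrix with all entries equal to $\gamma$. The result is diagonally dominant, with margins $1+\gamma-3\beta$, $1-\alpha-2\beta$ and $1-\alpha-\beta$, all greater than $0.39$. The row sums of $P$ are less than $1.5$. Hence $0.39I\preceq P_j\preceq1.5I$, and
$$S:=\kappa P-P_1\succeq2.4I.$$
Put $z=e_1-ue_0$ and
$$H=P-\frac{Szz^{\mathrm T}S}{\kappa\langle Sz,z\rangle}.$$
Clearly $H\preceq P$ and $\kappa Hz=P_1z$. By the definition of $\alpha$,
$$\rho\langle Se_0,z\rangle=(\kappa-\tfrac12)\alpha-\tau(\kappa-1+\alpha)=0,$$
so $He_0=Pe_0$. We also have
$$(\kappa-\tau)P_1e_0+\rho P_1e_1=\kappa(1-\tau)Pe_0.$$
Components $0$ and $2$ of this identity are the definitions of $\alpha$ and $\gamma$. Component $1$ is equivalent to $2\tau(\kappa-\tau-1/2)=\kappa-2\kappa\tau+\tau$, which is (1.3). Therefore
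$$H(e_0-\rho e_1)=H((1-\tau)e_0-\rho z)=(1-\tau)Pe_0-\frac\rho\kappa P_1z=P_1e_0,$$
and (4.3) is proved.

It remains to show that $\kappa H-P_j\succeq0$. Write an arbitrary vector as $\xi=sz+v$ with $\langle v,e_1\rangle=0$. Then
$$\langle(\kappa H-P_1)\xi,\xi\rangle=\min_{s'\in\mathbb R}\langle S(v-s'z),v-s'z\rangle\ge\frac{2.4}{1+u^2}\|v\|^2\ge2.16\|v\|^2. \tag{4.7}$$
This settles the case $j=1$. For $j=0,2$, the differences $\Delta_j=P_1-P_j$ are
$$\Delta_0=\begin{pmatrix}-\alpha&-\beta&\gamma-\beta\\-\beta&\alpha&2\beta-\gamma\\\gamma-\beta&2\beta-\gamma&0\end{pmatrix},\qquad\Delta_2=\begin{pmatrix}0&\beta-\gamma&\gamma-2\beta\\\beta-\gamma&\alpha&\beta\\\gamma-2\beta&\beta&-\alpha\end{pmatrix}.$$
By (4.6), both numbers
$$\langle\Delta_0z,z\rangle=\alpha(1-u^2)+2u\beta,\qquad\langle\Delta_2z,z\rangle=\alpha-2u(\beta-\gamma)$$
are at least $5/36$. Components $0$ and $2$ of $\Delta_0z$ and of $\Delta_2z$ are, respectively,
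$$\big(u\alpha-\beta,\ u(\beta-\gamma)+2\beta-\gamma\big),\qquad\big(\beta-\gamma,\ u(2\beta-\gamma)+\beta\big).$$
In each pair, the absolute values are at most $1/6$ and $7/18$. Thus $|\langle\Delta_jz,v\rangle|\le\frac{\sqrt{58}}{18}\|v\|$. Moreover, $\langle\Delta_jv,v\rangle\ge-(\alpha+2\beta)\|v\|^2\ge-0.66\|v\|^2$. Adding these estimates to (4.7) gives
$$\langle(\kappa H-P_j)\xi,\xi\rangle\ge\frac5{36}s^2-2\frac{\sqrt{58}}{18}|s|\|v\|+\frac32\|v\|^2\ge0,$$
because $\frac5{36}\cdot\frac32>\frac{58}{324}$. This proves (4.4), and with it the positive definiteness of $H$. ∎

By (4.4) and cyclic symmetry,
$$W\preceq\kappa W'\quad\forall\,W,W'\in\operatorname{conv}\{P_j,\ R^jHR^{-j}\mid j=0,1,2\}. \tag{4.8}$$

We now alter the quadratic form of $P$ near the intended iterates, so that its Hessian there becomes $H$. Prescribing derivatives along a chosen trajectory is a familiar device in counterexamples for Newton's method [14, 3]. Here the equality $He_0=Pe_0$ makes it compatible with strong semismoothness.

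**Theorem 4.1** *For every $\kappa\ge10$, there is a convex admissible problem* (4.1) *with four variables, three constraints, strongly semismooth derivatives, and relative condition number at most $\kappa$, with the following property.*

*There exist $\mu^0\in\mathcal M$ and points $x^0\ne\bar x$ arbitrarily close to $\bar x$ from which the primal-dual iterates of the semismooth SQP method are uniquely defined and satisfy*
$$\|x^k-\bar x\|\ge\rho(\kappa)^k\|x^0-\bar x\|,\qquad k=0,1,\ldots. \tag{4.9}$$

**Proof.** Take $P$, $H$ and $\rho$ from Proposition 4.1. Let $\Sigma=\{\rho^i\mid i\in\mathbb Z\}$ if $\rho\ne1$, and $\Sigma=\{2^i\mid i\in\mathbb Z\}$ if $\rho=1$. For $s\in\Sigma$, put $\varepsilon_s=\varepsilon\min\{s,1\}$. Choose $\varepsilon>0$ so small that the balls $B(se_0,\varepsilon_ss)$ are pairwise disjoint and miss the other coordinate axes. Let $\chi_s$ be given by Lemma A.2 with tolerance $\varepsilon_s$ and radius $\varepsilon_ss$, and define
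$$\varphi(\xi)=\frac12\langle P\xi,\xi\rangle+\frac12\sum_{s\in\Sigma}\chi_s(\xi-se_0)\langle(H-P)(\xi-se_0),\xi-se_0\rangle.$$
Outside the balls, $\varphi$ is the quadratic form $\frac12\langle P\xi,\xi\rangle$. In the ball indexed by $s$,
$$\varphi'(\xi)=P\xi+O(\varepsilon_ss),\qquad\varphi''(\xi)=P+\chi_s(\xi-se_0)(H-P)+O(\varepsilon_s),$$
with constants independent of $s$ and $\varepsilon$. For small $\varepsilon$, the function $\varphi$ is therefore strongly convex, and $\varphi'$ is Lipschitz-continuous and differentiable at $0$.

Since $(H-P)e_0=0$, the same formulas give $\varphi'(\xi)-\varphi''(\xi)\xi=O(\|\xi\|^2)$. Thus $\varphi'$ is strongly semismooth at $0$. All limits of $\varphi''(\xi)$ as $\xi\to0$ lie on the segment from $P$ to $H$. By (4.8), the relative condition number is at most $\kappa$.

For $s\in\Sigma$, we have $\varphi''(se_0)=H$, while the value and the gradient of each $\varphi_j$ at $se_0$ are those of $\frac12\langle P_j\xi,\xi\rangle$. Start from $\xi=se_0$, $t=0$, $\mu=e_0$. By (4.3) and (4.5), system (4.2) is solved by $\xi^+=\rho se_1$ and $\mu^+=e_1$, with $d_j=s^2\bar d_j$. The multiplier is unique, because $d_2<d_1$ and $Pe_0\ne P_1e_0$.

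Since $\rho s\in\Sigma$, cyclic symmetry gives $\xi^k=\rho^ksR^ke_0$ and $\mu^k=R^ke_0$ for all $k$. This proves (4.9), and $s$ can be arbitrarily small. ∎

**Corollary 4.1** *Let $\kappa\ge1$. The semismooth SQP method is locally convergent on all admissible problems with relative condition number at most $\kappa$ if and only if $\kappa<\kappa_*$. For $\kappa\ge10$, the number $\rho(\kappa)$ in Theorem* 3.1 *cannot be decreased.*

**Proof.** If $\kappa<\kappa_*$, apply Theorem 3.1 with $\max\{\kappa,3/2\}$. If $\kappa\ge\kappa_*$, then $\rho(\kappa)\ge1$, so the uniquely defined iterates in Theorem 4.1 do not converge to $\bar x$. For the last assertion, note that by taking $s$ small we can keep those iterates in any given neighborhood of $\bar x$ for arbitrarily many steps. Hence (4.9) excludes (3.5) with $r<\rho(\kappa)$. ∎

The starting points in Theorem 4.1 are special. The next construction makes the unfavorable direction attracting. We call $\varphi$ *homogeneous* if $\varphi(s\xi)=s^2\varphi(\xi)$ for all $s\in\mathbb R$ and $\varphi$ is infinitely differentiable away from $0$. The gradient of such a function is Lipschitz-continuous. It is also strongly semismooth at $0$, since $\varphi''(\xi)\xi=\varphi'(\xi)$.

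**Proposition 4.2** *Let $m\ge2$ and $r>0$. Let $\varphi$ be homogeneous and strongly convex, and let $H$ be symmetric positive definite. Assume that*
$$He_0=\varphi'(e_0),\qquad H(e_0-re_1)=\varphi_1'(e_0), \tag{4.10}$$
$$\langle\varphi_j'(e_0),re_1-\tfrac12e_0\rangle<\langle\varphi_1'(e_0),re_1-\tfrac12e_0\rangle\quad\forall\,j\ne1. \tag{4.11}$$

*Then for every $\varepsilon>0$ there is a homogeneous strongly convex function $\tilde\varphi$ whose Hessians lie within $\varepsilon$ of $\operatorname{conv}(\{H\}\cup\{\varphi''(\xi)\mid\xi\ne0\})$, and for which problem* (4.1) *has the following property. If $\xi^0\ne0$ and $(\xi^0/\|\xi^0\|,\mu^0)$ is close enough to $(e_0,e_0)$, then the iterates are uniquely defined and $\|\xi^{k+1}\|/\|\xi^k\|\to r$.*

**Proof.** Put $T=H-\varphi_1''(e_0)$. By (4.10), $Te_0=rHe_1$. Inequality (4.11) with $j=0$ then gives $\langle Te_0,e_0\rangle>2r^2\langle He_1,e_1\rangle>0$. Define
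$$Z=T-\frac{Te_0e_0^{\mathrm T}T}{\langle Te_0,e_0\rangle},$$
so that $Ze_0=0$. Write $\xi=\xi_0e_0+v$ with $v\perp e_0$. By integrating in the coordinate $v_1$, choose a cubic form $p$ on $e_0^\perp$ such that $r\,\partial p/\partial v_1=\frac12\langle Zv,v\rangle$. For $\xi_0\ne0$, let
$$\psi(\xi)=\tfrac12\langle H\xi,\xi\rangle+p(v)/\xi_0.$$
Then $\psi''(e_0)=H$, $\psi'''(e_0)[e_0]=0$ and $r\psi'''(e_0)[e_1]=Z$.

Consider the mapping $\Theta(\xi)=\xi-\psi''(\xi)^{-1}\varphi_1'(\xi)$ near $e_0$. It satisfies $\Theta(e_0)=re_1$ and
$$\Theta'(e_0)=H^{-1}\big(T+\psi'''(e_0)[e_0-re_1]\big)=H^{-1}(T-Z)=\frac{re_1(Te_0)^{\mathrm T}}{\langle Te_0,e_0\rangle}.$$
The range of this derivative is spanned by $\Theta(e_0)$. Hence the mapping
$$\xi\mapsto R^{-1}\Theta(\xi)/\|\Theta(\xi)\| \tag{4.12}$$
fixes $e_0$ and has zero derivative there. In particular, it is a contraction near $e_0$.

We now insert $\psi$ into $\varphi$. By (4.10), the function $w(v)=(\psi-\varphi)(e_0+v)$ on $e_0^\perp$ vanishes at $0$ together with its gradient. Let $q=\chi w$, with $\chi$ from Lemma A.2, and put
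$$\tilde\varphi(\xi)=\varphi(\xi)+\xi_0^2\,q(v/\xi_0),$$
where the last term is $0$ for $\xi_0=0$. This function is homogeneous. It equals $\psi$ near $e_0$, and equals $\varphi$ outside a narrow double cone about $\mathbb Re_0$. In particular, $\tilde\varphi_j=\varphi_j$ near $e_0$ for $j\ne0$.

With $\zeta=v/\xi_0$, the Hessian of the added term has the blocks
$$q''(\zeta),\qquad q'(\zeta)-q''(\zeta)\zeta,\qquad2q(\zeta)-2\langle q'(\zeta),\zeta\rangle+\langle q''(\zeta)\zeta,\zeta\rangle.$$
As the tolerance and the radius in Lemma A.2 tend to zero, so do $q''(\zeta)-\chi(\zeta)w''(0)$ and the last two blocks, uniformly in $\zeta$. Since $(H-\varphi''(e_0))e_0=0$, it follows that inside the cone $\tilde\varphi''(\xi)$ is as close as we wish to $(1-\chi(\zeta))\varphi''(e_0)+\chi(\zeta)H$. This gives the assertion about the Hessians, and strong convexity.

For homogeneous functions, $d_j=\langle\tilde\varphi_j'(\xi),\xi^+-\xi/2\rangle$ in (4.2). By (4.10), (4.11) and continuity, for $(\xi,\mu)$ near $(e_0,e_0)$ that system has the unique solution with $\mu^+=e_1$ and $\xi^+$ near $re_1$. If $\mu=e_0$, then $\xi^+=\Theta(\xi)$.

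The iteration commutes with positive scaling of $\xi$, and with $R$ accompanied by a cyclic shift of $\mu$. After the first step, the vectors $R^{-k}\xi^k/\|\xi^k\|$ therefore follow the contraction (4.12) and converge to $e_0$. Consequently, $\|\xi^{k+1}\|/\|\xi^k\|\to\|\Theta(e_0)\|=r$. ∎

We say that the method has *ratio $r$ on an open set* if the conclusion of Proposition 4.2 about the iterates holds. This open set of starting points contains points arbitrarily close to $\{\bar x\}\times\mathcal M$, including points with strictly positive $\mu^0\in\mathcal M$. If $r>1$, the iterates are unbounded. If $r<1$, then $t^{k+1}=O(\|\xi^k\|^2)$, so $\{x^k\}$ converges $Q$-linearly with exact ratio $r$.

**Theorem 4.2** *Among the convex admissible problems* (4.1) *with strongly semismooth derivatives, the following exist.*

(a) *For every $\kappa\ge10$ and $\varepsilon>0$, a problem with four variables, three constraints, and relative condition number at most $\kappa+\varepsilon$, for which the method has ratio $\rho(\kappa)$ on an open set.*

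(b) *For every $r>0$, a problem with three variables, two constraints, and relative condition number at most*
$$\hat\kappa(r)=(1+12r+8r^2)\frac{3+4r}{3+2r},$$
*for which the method has ratio $r$ on an open set.*

**Proof.** (a) In the matrix $P$ of Proposition 4.1, increase the entries $(0,2)$ and $(2,0)$ by a small $\omega>0$, and call the result $\tilde P$. This increases $\bar d_1$ by $\rho\omega$ and leaves $\bar d_0$ and $\bar d_2$ unchanged. Define a symmetric matrix $\tilde H$ by
$$\tilde He_0=\tilde Pe_0,\qquad\rho\tilde He_1=(\tilde P-R\tilde PR^{-1})e_0,\qquad\tilde H_{22}=H_{22}.$$
These conditions are consistent because $2\rho\beta=\alpha$. By (4.3), $\tilde H\to H$ as $\omega\to0$. Proposition 4.2 thus applies to $\frac12\langle\tilde P\xi,\xi\rangle$, $\tilde H$ and $r=\rho$. If $\omega$ and the tolerance in that proposition are small enough, (4.8) bounds the relative condition number by $\kappa+\varepsilon$.

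(b) Let $m=2$ and $Re_1=-e_0$. Put $a=1+6r+8r^2$ and $b=2r+\omega$ with a small $\omega>0$, and define
$$\varphi(\xi)=\frac{a\xi_0^2+(a-rb)\xi_1^2}2+\xi_0\xi_1\frac{b\xi_0^2-(b-r)\xi_1^2}{\|\xi\|^2},\qquad H=\begin{pmatrix}a&b\\b&1\end{pmatrix}.$$
Then $\varphi'(e_0)=(a,b)$ and $\varphi_1'(e_0)=(a-rb,\,b-r)$. Hence (4.10) holds, and (4.11) reduces to $b>2r$.

In terms of the polar angle $\theta$, the second term of $\varphi$ equals
$$\frac r2\xi_0\xi_1+\frac{2b-r}8\|\xi\|^2\sin4\theta.$$
The Hessian of $\|\xi\|^2\sin4\theta$ has the eigenvalues $-6\sin4\theta\pm(64\sin^24\theta+16\cos^24\theta)^{1/2}$, so its norm is at most $14$. The Hessian of the second term thus has norm at most $23r/4+7\omega/2$. For small $\omega$, all eigenvalues of $\varphi''$ lie in a compact subset of $(1,\,1+12r+8r^2)$.

At $\omega=0$, the larger eigenvalue of $H$ is at most $a+2r$. The smaller one is strictly greater than $1-4r^2/(a-1)=(3+2r)/(3+4r)$. For small $\omega$ and a small tolerance, Proposition 4.2 therefore yields a function whose Hessians have all their eigenvalues between $(3+2r)/(3+4r)$ and $1+12r+8r^2$. This proves (b). ∎

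**Remark 4.1** Since $\hat\kappa(r)\to1$ as $r\to0$, no bound $\kappa>1$ on the relative condition number preserves the superlinear rate of [12, Theorem 4.1] under MFCQ. Since $\hat\kappa(r)/(16r^2)\to1$ as $r\to\infty$, we also have $r/\rho(\hat\kappa(r))\to1$. Theorem 3.1 is thus asymptotically sharp already when $\mathcal M$ is a segment. There is no conflict with [12, Theorems 4.2 and 4.3], because the dual sequences in all our examples cycle through the vertices of $\mathcal M$.

## 5 Concluding Remarks

When LICQ is weakened to MFCQ and second-order sufficiency is imposed as in Definition 2.1, local convergence of semismooth SQP is guaranteed exactly for relative condition numbers below $\kappa_*=15.74\ldots$. The worst-case local rate equals $\rho(\kappa)$ for all $\kappa\ge10$.

Two questions are not settled here. For $1<\kappa<10$, we have upper and lower bounds on the rate, but they do not match. For twice continuously differentiable data, Theorem 3.1 applies, but our examples rely on Hessians that are discontinuous at the solution, so the threshold in that class may be larger.

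## 6 Appendix

**Lemma A.1** *For $\kappa\ge3/2$, the smaller root $\tau$ of* (1.3) *lies in $(1/4,1/2]$. The function $\rho$ is continuous and strictly increasing, and $\rho(\kappa)/\sqrt\kappa\to1/4$ as $\kappa\to\infty$. The equation $\rho(\kappa)=1$ has the unique solution $\kappa_*=1+\tau_*^{-2}=15.74\ldots$, where $\tau_*=0.26042\ldots$ is the root in $(1/4,1/2)$ of*
$$2\tau^4-2\tau^3+\tau^2-4\tau+1=0.$$

**Proof.** The polynomial in (1.3) equals $5/16$ at $1/4$, and equals $3/4-\kappa/2\le0$ at $1/2$. This locates $\tau$. Solving (1.3) for $\kappa$ gives
$$\kappa=\frac{2\tau(1+\tau)}{4\tau-1},\qquad\rho^2=\frac{\tau^2}{4\tau-1}\,(1-2\tau+2\tau^2).$$
On $(1/4,1/2]$, the first expression decreases strictly from $+\infty$ to $3/2$. Both factors of the second are positive and strictly decreasing there, and their product runs from $+\infty$ to $1/8$. In particular, $\tau\to1/4$ as $\kappa\to\infty$. Setting $\rho^2=1$ gives the stated quartic. ∎

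The last lemma is the standard logarithmic cutoff.

**Lemma A.2** *For any tolerance $\varepsilon>0$ and radius $\delta>0$, there is an infinitely differentiable function $\chi:\mathbb R^p\to[0,1]$ that equals $1$ near $0$, vanishes outside $B(0,\delta)$, and satisfies*
$$\|v\|\|\chi'(v)\|+\|v\|^2\|\chi''(v)\|\le\varepsilon\quad\forall\,v\in\mathbb R^p.$$
*If $w$ is twice continuously differentiable, $w(0)=0$, $w'(0)=0$, and $\|w''\|\le\ell$ on $B(0,\delta)$, then $\|(\chi w)''-\chi w''\|\le2\ell\varepsilon$ everywhere.*

**Proof.** Fix an infinitely differentiable $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put $\chi(v)=\vartheta(s\ln(\|v\|/\delta))$ for $v\ne0$, and $\chi(0)=1$. The left side of the required inequality is $O(s)$ as $s\to0+$, uniformly in $v$ and $\delta$, so a small $s$ suffices. The second assertion follows from
$$(\chi w)''-\chi w''=\chi'(w')^{\mathrm T}+w'(\chi')^{\mathrm T}+w\chi''$$
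and the bounds $\|w'(v)\|\le\ell\|v\|$ and $|w(v)|\le\ell\|v\|^2/2$ on $B(0,\delta)$. ∎
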